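# Error Rate Bounds in Probability for Data-Driven Crowdsourcing Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Dawid–Skene model, the oracle MAP rule mislabels a fraction $\epsilon$ of $N$ items with probability about $e^{-\epsilon NI}$, where $I$ is the Chernoff information of the crowd. We ask whether a rule that does not know the workers' accuracies can fail this rarely, and answer the question for binary labels and symmetric workers. If each worker labels each item with probability at most $1/3$, one data-driven rule attains the oracle exponent for all accuracies in $[1/2,1]$ and all $\epsilon\le1/2$. The EM-MAP rule misses this exponent at every tolerance below $1/2$, even when started at the true labels. If all workers label all items and each errs with probability at least $\eta$, the oracle exponent is attainable up to tolerance $\eta^{1/\sqrt3+o(1)}$ and no further. A polynomial-time rule reaches this threshold by combining weighted majority voting with vector balancing. Hyperplane rules cannot go beyond tolerance $O(\eta)$, however their weights are estimated.

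## 1. Introduction

A crowdsourced data set is usually collected once and then used many times. Its owner therefore cares about more than the error rate averaged over imaginary repetitions of the job. She also needs to know how likely it is that this particular job has gone wrong, with more than a tolerated fraction $\epsilon$ of the items mislabeled.

The standard model for such questions is that of Dawid and Skene [4], in which workers make independent mistakes at unknown individual rates. Li, Yu and Zhou [14] bounded the error rate of hyperplane rules in this model, both in expectation and in probability; see also [13]. Their failure probabilities are exponentially small in the number of items, but require weights chosen independently of the data. For their data-driven rule, one-step weighted majority voting (WMV), they bounded only the mean. They also observed that the EM-MAP rule is nearly indistinguishable in simulations from the oracle Maximum A Posteriori (MAP) rule, which knows the accuracies.

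Much is now known about mean and typical error rates [2, 12]. Gao and Zhou [9] showed that a projected EM algorithm has an exponentially small error rate with probability $1-O(1/N)$. Zhang et al. [16] proved high-probability guarantees, with unspecified constants, for EM with a spectral start. The closest result is that of Gao, Lu and Zhou [8]. They identified the optimal mean error rate as $e^{-(1+o(1))I}$ and showed that plug-in rules achieve this error rate with probability tending to one. These results do not determine the optimal failure probability of a data-driven rule. Markov's inequality, applied to an optimal mean, gives a bound of about $e^{-I}$, whereas the oracle fails with probability about $e^{-\epsilon NI}$.

In this paper we study when a data-driven rule can have the oracle's failure exponent. Our contributions are the following.

1. We give a finite-sample bound with exactly the oracle exponent. For sampling probability at most $1/3$, it covers all tolerances up to $1/2$ and allows both spammers and perfect workers.
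2. We show that the EM-MAP rule has a strictly smaller exponent.
3. For complete label matrices, we show that knowing each worker's log-odds within a factor $\sqrt3$ is as good as knowing it exactly, and that $\sqrt3$ is best possible.
4. For complete label matrices, we determine the largest attainable tolerance to be $\eta^{1/\sqrt3+o(1)}$. A rule that reaches it must sometimes give different labels to items with identical votes.

We know of no earlier treatment of this question in crowdsourcing. Attaining error exponents under unknown parameters is an established theme in information theory [6, 11, 15], and the distinction between optimal means and optimal deviations is familiar from mean estimation [5].

## 2. Problem setting and formulation

There are $M$ workers and $N$ items, with fixed true labels $y\in\{\pm1\}^N$. We use the symmetric (one-coin) Dawid–Skene model with constant sampling probability $q\in(0,1]$, as in [14]. The label matrix has entries $Z_{ij}=y_jX_{ij}$. The $X_{ij}$ are independent and equal $1,-1,0$ with probabilities $qw_i$, $q(1-w_i)$, $1-q$. We write $Z_j$ and $X_j$ for columns and $P_{w,y}$ for the law of $Z$.

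The *crowd* $w$ belongs to $\mathcal W_\eta=[1/2,1-\eta]^M$, where $0\le\eta<1/2$. We assume that
$$\beta=1-q+2q\sqrt{\eta(1-\eta)}$$
is positive, so $\eta=0$ is allowed when $q<1$. Put
$$\mu_i=2w_i-1,\qquad \theta_i=\frac12\ln\frac{w_i}{1-w_i},\qquad I=I(w)=-\sum_{i=1}^M\ln\Big(1-q+2q\sqrt{w_i(1-w_i)}\Big).$$

The error rate of a possibly randomized rule $\hat y$ is $R=d(\hat y,y)/N$, where $d$ is Hamming distance. A *hyperplane rule* has the form $\hat y_j=\operatorname{sign}(\langle v,Z_j\rangle+a)$, with $\operatorname{sign}(0)=1$. The *oracle MAP rule* for balanced classes takes $v=\theta$ and $a=0$, with $\infty\cdot0=0$. A *data-driven rule* may use $Z$, $q$ and $\eta$, but not $w$.

**Definition 2.1.** A sequence of rules *matches the oracle up to $\epsilon_0$* on a class of crowds if, as $M,N\to\infty$,
$$P_{w,y}(R\ge\epsilon)\le\exp\{-\epsilon NI(w)+o(MN)\}$$
uniformly over $w$ in the class, all $y$, and all $\epsilon\in[0,\epsilon_0]$.

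As in the bounds of [14], one rule must serve all the tolerances. The parameters $q,\eta,\epsilon_0$ stay fixed in the limit, and no relation between $M$ and $N$ is assumed unless stated. We write $H$ for binary entropy, $D$ for Kullback–Leibler divergence, and $\|\cdot\|$ for the Euclidean or operator norm.

Section 3 gives the oracle benchmark and a data-driven rule that meets it. Section 4 treats EM-MAP, introduces balanced WMV, and establishes the sharp threshold. All proofs are in Supplement A.

## 3. Error rate bounds in probability

### 3.1. The oracle exponent

The first result justifies Definition 2.1. It is a routine consequence of the single-item analysis found in [8], and we include it for completeness.

**Proposition 3.1.** *Let $w\in\mathcal W_\eta$ and $\epsilon\in(0,1]$.*

*(1) The oracle MAP rule satisfies $P_{w,y}(R\ge\epsilon)\le2^Ne^{-\epsilon NI}$ for every $y$.*

*(2) Every rule, even one that knows $w$, satisfies*
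$$\max_yP_{w,y}(R\ge\epsilon)\ge\exp\Big\{-\lceil\epsilon N\rceil\big(I+\sqrt{2M/\beta}+\ln2\big)\Big\}.$$

A rule that matches the oracle thus has the best possible exponent for each crowd separately.

### 3.2. A data-driven rule with the oracle exponent

**Theorem 3.2.** *Let $\kappa=1$ if $q\le1/3$ and $\kappa=\beta^2$ otherwise, and put $\epsilon_0=\kappa/(1+\kappa)$. For all $M$ and $N$ there is a data-driven rule such that, for all $w\in\mathcal W_\eta$, all $y$ and all $\epsilon\in(0,\epsilon_0]$,*
$$P_{w,y}(R\ge\epsilon)\le(23N)^M\,2^N\,e^{-\epsilon NI(w)}.\tag{3.1}$$
*If $q\le1/3$, we may take $\eta=0$, and for all $\epsilon\in(0,1/2]$,*
$$P_{w,y}(R\ge\epsilon)\le N(23N)^M\,e^{-N[\epsilon I(w)-H(\epsilon)]}.\tag{3.2}$$

**Remarks.** (1) The prefactors are $e^{o(MN)}$, so the rule matches the oracle up to $\epsilon_0$. The condition $q\le1/3$ is mild: the real data set studied in [14] has sampling rate about $0.06$. For $q=1$ and accuracies at most $0.95$, the theorem covers tolerances up to $0.159$.

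(2) The bound of [14, Section 3.1] is $\exp\{-ND(\epsilon\,\|\,e^{-t^2/2})\}$, where even the best oracle weights give $t^2/2=q^2\|\mu\|^2/2$. The exponent in (3.2) is $D(\epsilon\,\|\,e^{-I})-O(e^{-I})$ for $I\ge1$, and $I\ge q\|\mu\|^2/2$.

(3) The rule is a tournament of pairwise tests in the manner of Birgé [3]. Each likelihood is weighted by the exponent its hypothesis is required to attain, an idea from competitive minimax testing [6]. The new ingredient is the affinity inequality in Lemma A.1. The rule takes exponential time.

## 4. The EM-MAP rule and balanced weighted majority voting

### 4.1. The EM-MAP rule misses the oracle exponent

With the prevalence fixed at $1/2$, one EM iteration updates soft labels $m_j\in[-1,1]$ by
$$\hat\mu_i=\frac{\sum_jm_jZ_{ij}}{\sum_j|Z_{ij}|},\qquad \hat\theta_i=\operatorname{artanh}\hat\mu_i,\qquad m_j\leftarrow\tanh\langle\hat\theta,Z_j\rangle .$$
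The EM-MAP rule outputs $\operatorname{sign}(m_j)$.

**Theorem 4.1.** *Fix $q\in(0,1]$ and $\epsilon\in(0,1/2)$. For almost every pair of accuracies in $(1/2,1)^2$ there is $c>0$ with the following property. Let half of the workers have each accuracy, and let $M,N\to\infty$ with $\ln M=o(N)$. Start EM from majority voting or from the true labels, and run any positive number of iterations. Then, for every $y$ and all large $M,N$,*
$$P_{w,y}(R\ge\epsilon)\ge\exp\{-\epsilon NI+cMN\}.$$

**Remark.** The oracle most often fails because about $\epsilon N$ items receive uninformative votes. EM includes these items when it estimates the accuracies, and this turns its weight vector away from $\theta$. It can then be defeated by votes that still slightly favor the truth, which is an exponentially more likely event. The effect concerns rare events and is consistent with the simulations in [14].

### 4.2. Balanced weighted majority voting

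For the rest of Section 4 let $q=1$, the setting of the one-step WMV theorem in [14]. Define
$$\Phi(v)=\sum_i\ln\cosh v_i,$$
so that $I=\Phi(\theta)$.

Given weights $v$, call item $j$ *ambiguous* if
$$|\langle v,Z_j\rangle|\le(2-\sqrt3)\,\Phi(v).$$
*Balanced WMV* gives each unambiguous item the label $\operatorname{sign}\langle v,Z_j\rangle$. It then visits the ambiguous items in order, keeping a vector $S\in\mathbb R^M$ that starts at zero. At item $j$ it sets $\hat y_j=-\operatorname{sign}\langle S,Z_j\rangle$ and adds $\hat y_jZ_j$ to $S$.

The second stage is the classical greedy method for balancing vectors [1]. Its purpose here resembles that of erasures in decoding [7], where an erased symbol costs half as much as a wrong one.

**Theorem 4.2.** *Suppose that $v_i\le\theta_i\le\sqrt3\,v_i$ for all $i$. Then, for every $y$ and every $\epsilon\in[0,1]$, balanced WMV satisfies*
$$P_{w,y}(R\ge\epsilon)\le4^N\,e^{\|\theta\|\sqrt{MN}}\,e^{-\epsilon NI}.\tag{4.1}$$

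**Remark.** Suppose that all accuracies lie between $0.80$ and $0.91$. The theorem applies with equal weights $v_i=\ln2$. Majority voting with its near-ties balanced then matches the oracle for every such crowd, with no estimation at all. Ordinary majority voting loses a constant fraction of the exponent when the crowd consists of two equal groups with different accuracies [8, Section 5.2].

### 4.3. One-step balanced WMV and the sharp threshold

Let $L=\ln(1/\eta)$ and $\delta=1/(20L)$. For $x\in[-1,1]$ define the clipped weight
$$\Gamma(x)=\min\Big\{\frac{\operatorname{artanh}(\max\{x,0\})}{1+\delta},\ \frac{L}{2(\sqrt3-\delta)}\Big\}.$$
*One-step balanced WMV* follows the outline of one-step WMV [14], with a spectral start as in [10] and clipping as in [9].

- **(Step 1)** Compute a leading unit left singular vector $u$ of $Z$. Orient it so that its positive part has at least the norm of its negative part. Set $\tilde y_j=\operatorname{sign}\langle u,Z_j\rangle$.
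- **(Step 2)** Set $\hat\mu=Z\tilde y/N$ and $\hat v_i=\Gamma(\hat\mu_i)$.
- **(Step 3)** Run balanced WMV with weights $\hat v$.

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that, for all $M,N$, all $w\in\mathcal W_\eta$, all $y$ and all $0\le\epsilon\le c\,\eta^{1/\sqrt3}/L^2$, one-step balanced WMV satisfies*
$$P_{w,y}(R\ge\epsilon)\le\exp\big\{-\epsilon NI+C(N+LM\sqrt N)\big\}.$$

The next theorem shows that the constant $\sqrt3$ belongs to the problem itself. It holds along any sequence with $M,N\to\infty$.

**Theorem 4.4.** *Let $q=1$ and $\epsilon_0\in(0,1]$.*

*(1) If some sequence of rules matches the oracle up to $\epsilon_0$ on $\mathcal W_\eta$, then $\epsilon_0\le\eta^{1/\sqrt3}e^{C\sqrt L}$, where $C$ is an absolute constant.*

*(2) If those rules always give equal labels to items with equal columns, then $\epsilon_0\le2e^8\eta$.*

*(3) For every $x>\sqrt3$ there is $a>0$ such that no sequence of rules matches the oracle up to $\epsilon_0$ on the class $\{a\le\theta_i\le xa\text{ for all }i\}$.*

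**Corollary 4.5.** *For $q=1$, let $\epsilon^*(\eta)$ be the supremum of the tolerances up to which the oracle can be matched on $\mathcal W_\eta$. Then*
$$\epsilon^*(\eta)=\eta^{1/\sqrt3+o(1)}\qquad(\eta\to0),$$
*and this order is attained in polynomial time.*

**Remarks.** (1) Part (2) covers every hyperplane rule whose weights and shift are arbitrary functions of $Z$. This includes EM-MAP with any initialization, one-step WMV and iterative WMV.

(2) An optimal failure exponent need not cost typical accuracy. Let $\hat y$ match the oracle and let $y'$ be any other rule, such as EM-MAP. Output $y'$ if $d(y',\hat y)\le2\gamma N$, and $\hat y$ otherwise. If $\gamma\to0$, the combined rule still matches the oracle, since it differs from $\hat y$ on $o(N)$ items and $I=O(M)$. By the triangle inequality, it is at least as accurate as $y'$ whenever $\hat y$ has error rate at most $\gamma$.

## 5. Conclusion

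For symmetric workers, the oracle's error rate bound in probability can be recovered from the data alone when labels are sampled with probability at most $1/3$. With complete labels it can be recovered up to tolerance $\eta^{1/\sqrt3+o(1)}$ and no further, and reaching that threshold requires leaving the class of hyperplane rules. The EM-MAP rule does not attain the oracle exponent in either regime.

Several questions remain. We do not claim that $1/3$ is the largest sampling probability with this property, and we have no efficient rule for the full range of Theorem 3.2. The constants in Section 4.3 are not optimized. Theorem 4.4(1) concerns rules that serve all tolerances up to $\epsilon_0$, and a rule tuned to a single tolerance might go further. Asymmetric workers and multiple classes are also open.

## Supplement A: Proofs

We use two standard facts.

First, let $p_i$ be the law of $X_{ij}$, and let $\bar p_i(x)$ be the distribution proportional to $\sqrt{p_i(x)p_i(-x)}$. It is symmetric and gives $\{\pm1\}$ total mass
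$$\bar q_i=\frac{q\sqrt{1-\mu_i^2}}{1-q+q\sqrt{1-\mu_i^2}}.$$
On the support of $\bar p=\prod_i\bar p_i$, the law $p=\prod_ip_i$ of a column $X_j$ satisfies
$$p(x)=\bar p(x)\,e^{\langle\theta,x\rangle-I}.\tag{A.1}$$

Second, let $W$ be an $M\times N$ matrix with independent centered entries, each confined to an interval of length $2$. Then, for $K>0$,
$$P(\|W\|^2>8K)\le9^{M+N}e^{-K}.\tag{A.2}$$
Indeed, $\|W\|\le2\max a^\top Wb$ over $1/4$-nets of the two unit spheres, of sizes at most $9^M$ and $9^N$. Hoeffding's inequality gives $P(a^\top Wb>\sqrt{2K})\le e^{-K}$ for each pair.

### A.1. Proof of Proposition 3.1

The oracle errs independently on the items, each time with probability at most $\sum_x\sqrt{p(x)p(-x)}=e^{-I}$. A union bound over sets of $k=\lceil\epsilon N\rceil$ items proves (1).

For (2), draw $y$ uniformly. Given $Z$, the labels are independent, and any guess of $y_j$ is wrong with probability at least the smaller of its two posterior probabilities. Hence any rule mislabels all of the first $k$ items with probability at least $p_*^k$, where
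$$p_*=\tfrac12\sum_x\min\{p(x),p(-x)\}=\tfrac12e^{-I}\,E_{\bar p}\,e^{-|\langle\theta,X\rangle|}.$$
We have $\bar q_i\le1/(\beta\cosh\theta_i)$ and $t^2\le2\cosh t$. Therefore $E_{\bar p}\langle\theta,X\rangle^2=\sum_i\theta_i^2\bar q_i\le2M/\beta$, with perfect workers contributing zero. Jensen's inequality gives $p_*\ge\frac12\exp\{-I-\sqrt{2M/\beta}\}$. ∎

### A.2. Proof of Theorem 3.2

Write an accuracy as $(1+\sin\alpha)/2$ with $\alpha\in[0,\alpha_0]$, where $\alpha_0=\arcsin(1-2\eta)$. Put $g(x)=1-q+q\cos x$ and $\psi=-\ln g$. Then $I(w)=\sum_i\psi(\alpha_i)$, and $g\ge\beta$ on $[0,\alpha_0]$.

For two angles $\alpha,\alpha'$, let $s=(\alpha+\alpha')/2$ and $u=|\alpha-\alpha'|/2$. The Hellinger affinity between the corresponding laws of one entry of $Z$ is $g(u)$ if the two true labels agree, and $g(s)$ if they differ. This follows from $(1+\sin\alpha)/2=\cos^2(\pi/4-\alpha/2)$.

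**Lemma A.1.** *For $\alpha,\alpha'\in[0,\alpha_0]$,*
$$\tfrac12\big(\psi(\alpha)+\psi(\alpha')\big)\le\psi(s)+\psi(u)/\kappa .$$

*Proof.* Let $a=\cos s$ and $b=\cos u$. Then $\cos\alpha+\cos\alpha'=2ab$ and $\cos\alpha\cos\alpha'=a^2+b^2-1$. With $A=2(1-q)+q(1+b)\le2$, expansion gives
$$t:=1-g(u)^2=q(1-b)A$$
and
$$g(s)^2-g(\alpha)g(\alpha')=q(1-b)\big[A-2(1-q)(1-a)\big]\le t\,\big[1-(1-q)(1-a)\big].\tag{A.3}$$

If $q\le1/3$, then $1-q\ge2q$. The last bracket is then at most $1-2q(1-a)\le g(s)^2$. Thus $g(\alpha)g(\alpha')\ge g(s)^2g(u)^2$, which is the claim for $\kappa=1$.

For any $q$, the right side of (A.3) is at most $t$. Hence
$$\ln\frac{g(s)^2}{g(\alpha)g(\alpha')}\le\frac t{\beta^2}\le\frac{-\ln(1-t)}{\beta^2}=\frac{2\psi(u)}{\beta^2}.\qquad∎$$

**Affinity of two hypotheses.** Let $h=(w,y)$ and $h'=(w',y')$, and put $d=d(y,y')$ and $\bar d=\min\{d,\epsilon_0N\}$. By independence,
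$$\sum_Z\sqrt{P_h(Z)P_{h'}(Z)}=\exp\Big\{-\sum_i\big[(N-d)\psi(u_i)+d\,\psi(s_i)\big]\Big\}.$$
Since $u_i\le s_i$, replacing $d$ by $\bar d$ cannot increase the bracket. Also $N-\bar d\ge\bar d/\kappa$. Lemma A.1 gives
$$\sum_Z\sqrt{P_h(Z)P_{h'}(Z)}\le e^{-\bar d\,[I(w)+I(w')]/2}.\tag{A.4}$$

Say that $h'$ *beats* $h$ if
$$P_{h'}(Z)\,e^{\bar dI(w')}\ge P_h(Z)\,e^{\bar dI(w)}.$$
On this event $P_h\le\sqrt{P_hP_{h'}}\,e^{\bar d[I(w')-I(w)]/2}$. By (A.4),
$$P_h(h'\text{ beats }h)\le e^{-\bar dI(w)}.\tag{A.5}$$

**The rule.** The candidates are all pairs $(w,y)$ whose angles $\alpha_i\in[0,\alpha_0]$ are multiples of $1/N$. They involve at most $(3N)^M$ crowds. For a candidate $h=(w,y)$, let $r(h)$ be the largest value of $d(y,y')$ among candidates $(w',y')$ that beat $h$. This is well defined because $h$ beats itself. Output the labeling $\hat y$ of a candidate $\hat h$ that minimizes $r$.

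For any candidate $h=(w,y)$, one of $h$ and $\hat h$ beats the other. Hence
$$d(\hat y,y)\le\max\{r(h),r(\hat h)\}=r(h).$$
By (A.5) and a union bound,
$$P_h(R\ge\epsilon)\le(3N)^M\sum_{d\ge\epsilon N}\binom Nd e^{-\bar dI(w)}.$$

**Rounding.** For general $w$, round each angle down to the grid to obtain $w^\circ$. This increases $1-w_i$. It decreases $\ln w_i$ by at most $1/N$, because $\frac{d}{d\alpha}\ln(1+\sin\alpha)\le1$. Thus $P_{w,y}\le e^MP_{w^\circ,y}$ pointwise. Since $\psi'\le q/\beta$, we also have
$$\bar d\,[I(w)-I(w^\circ)]\le M\epsilon_0q/\beta\le M$$
for both choices of $\kappa$. As $3e^2<23$,
$$P_{w,y}(R\ge\epsilon)\le(23N)^M\sum_{d\ge\epsilon N}\binom Nd e^{-\bar dI(w)}.$$
Every term has $\bar d\ge\epsilon N$, which proves (3.1).

If $q\le1/3$, then $\epsilon_0=1/2$, and each of the at most $N$ terms is bounded by $e^{NF(\bar d/N)}$, where $F(x)=H(x)-xI$. When $F(\epsilon)\ge0$, (3.2) is trivial. Otherwise concavity and $F(0)=0$ give $F(x)\le F(\epsilon)$ for $x\ge\epsilon$, and (3.2) follows. ∎

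### A.3. Proof of Theorem 4.1

By flipping columns we may take $y=(1,\dots,1)$. Define
$$\mu_i^*=\frac{(1-\epsilon)q\mu_i}{(1-\epsilon)q+\epsilon\bar q_i},\qquad\theta_i^*=\operatorname{artanh}\mu_i^*.$$

**The vectors $\theta^*$ and $\theta$ are not parallel.** The ratio $\theta_i^*/\theta_i$ is an analytic function of $\mu_i\in(0,1)$. It tends to $1-\epsilon>1/2$ as $\mu_i\to0$. Since $q\sqrt{1-\mu_i^2}\le\bar q_i\le q$, we have $1-\mu_i^*\ge\epsilon\sqrt{1-\mu_i^2}$. The upper limit of the ratio as $\mu_i\to1$ is therefore at most $1/2$.

The ratio is thus nonconstant, and for almost every pair of accuracies it differs between the two groups. For such a pair there is a vector $b$, constant on each group and with entries independent of $M$, such that
$$\langle\theta,b\rangle=M,\qquad\langle\theta^*,b\rangle=-M.$$

**A change of measure.** Fix a small $\gamma>0$. Constants in $O(\cdot)$ below depend only on $q$, $\epsilon$ and the two accuracies, and $M,N$ are large in terms of $\gamma$. Choose a set $B$ of $\lceil(\epsilon+\gamma^2)N\rceil$ items.

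Let $Q$ be the product law that agrees with $P=P_{w,y}$ outside $B$, and under which $Z_{ij}$ has law $\bar p_i(x)(1+\gamma b_ix/\bar q_i)$ for $j\in B$. For such $j$ we have $E_QZ_j=\gamma b$ and $E_Q|Z_{ij}|=\bar q_i$. The divergence of this entry law from $\bar p_i$ is at most $\gamma^2b_i^2/\bar q_i$. By (A.1),
$$D(Q\|P)=|B|\big(I-\gamma M+O(\gamma^2M)\big)=\epsilon NI-\epsilon\gamma MN+O(\gamma^2MN).\tag{A.6}$$

Let $W=Z-E_QZ$. Hoeffding's inequality, the assumption $\ln M=o(N)$, and (A.2) give an event $\mathcal E$ with $Q(\mathcal E)\to1$ on which:

- uniformly in $i$, the sums of $Z_{ij}$ and of $|Z_{ij}|$, over $B$ and over its complement, are within $o(N)$ of their expectations;
- $\|W\|=O(\sqrt{M+N})=o(\sqrt{MN})$.

**The iterates on $\mathcal E$.** Suppose that the current soft labels satisfy
$$\sum_{j\notin B}(1-m_j)\le\gamma N.\tag{A.7}$$
With $\xi=N^{-1}\sum_{j\in B}m_jZ_j$, we then have
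$$\hat\mu_i=\frac{(1-\epsilon)q\mu_i+\xi_i}{(1-\epsilon)q+\epsilon\bar q_i}+O(\gamma).$$
Here $|\xi_i|\le\epsilon\bar q_i+O(\gamma)$, so every $|\hat\mu_i|$ is bounded away from $1$ when $\gamma$ is small. Also $\|\xi\|\le\gamma\|b\|+\|W\|/\sqrt N=O(\gamma\sqrt M)$. It follows that $\|\hat\theta-\theta^*\|=O(\gamma\sqrt M)$.

For small $\gamma$ and some constant $c_1>0$, we obtain
$$\langle\hat\theta,E_QZ_j\rangle\le-\gamma M/2\quad(j\in B),\qquad \langle\hat\theta,E_QZ_j\rangle\ge c_1M\quad(j\notin B).$$
Moreover $\sum_j\langle\hat\theta,W_j\rangle^2\le\|\hat\theta\|^2\|W\|^2=o(M^2N)$. With $o(N)$ exceptions, the scores $\langle\hat\theta,Z_j\rangle$ are therefore negative on $B$ and at least $c_1M/2$ off $B$. These estimates are uniform over all $m$ satisfying (A.7). The new soft labels again satisfy (A.7), and their error rate is at least $\epsilon+\gamma^2-o(1)\ge\epsilon$.

The true labels satisfy (A.7). So does majority voting, by the same score estimate with the all-ones vector in place of $\hat\theta$. Hence $R\ge\epsilon$ on $\mathcal E$ after every iteration.

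Finally, the data-processing inequality gives $\ln P(\mathcal E)\ge-(D(Q\|P)+\ln2)/Q(\mathcal E)$. By (A.6), the theorem holds with $c=\epsilon\gamma/2$ for small enough $\gamma$. ∎

### A.4. Proof of Theorem 4.2

We prove a version that allows perturbed weights. Theorem 4.2 is the case $\delta=0$.

**Lemma A.2.** *Let $q=1$ and $\delta\ge0$. Suppose that $\theta_i=x_iv_i^\circ$ with $x_i\in[1+\delta,\sqrt3-\delta]$ for all $i$. Then (4.1) holds for balanced WMV with any fixed weights $v$ satisfying $\|v-v^\circ\|\le\delta\sqrt I/50$.*

*Proof.* Put
$$\lambda_1=\frac{\sqrt3+1}2,\qquad k_1=\frac{\sqrt3-1}2,\qquad\lambda_2=\frac{3+\sqrt3}2,\qquad k_2=\frac{3-\sqrt3}2,$$
so that $k_l=(2-\sqrt3)\lambda_l$. We first show that
$$\Phi(\theta-\lambda_1v)\le k_1\Phi(v),\qquad\Phi(2\theta-\lambda_2v)+k_2\Phi(v)\le I.\tag{A.8}$$

The function $\varphi=\ln\cosh$ satisfies $\varphi(kt)\le|k|\varphi(t)$ for $|k|\le1$, by convexity. It satisfies $\varphi(kt)\le k^2\varphi(t)$ for $k\ge1$, by concavity of $\tanh$ on $[0,\infty)$. In particular $I/3\le\Phi(v^\circ)\le I$. For $x\in[1+\delta,\sqrt3-\delta]$,
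$$|x-\lambda_1|\le k_1-\delta,\qquad|2x-\lambda_2|+k_2=\max\{2x-\sqrt3,\ 3-2x\}\le x-\delta .$$
Hence $\Phi(\theta-\lambda_1v^\circ)\le(k_1-\delta)\Phi(v^\circ)$, and
$$\Phi(2\theta-\lambda_2v^\circ)+k_2\Phi(v^\circ)\le\sum_i\frac{|2x_i-\lambda_2|+k_2}{x_i}\,\varphi(\theta_i)\le\Big(1-\frac\delta{\sqrt3}\Big)I.$$
Both inequalities in (A.8) thus hold at $v^\circ$ with slack at least $\delta I/3$.

Since $0\le\varphi''\le1$ and $(\varphi')^2\le2\varphi$, all vectors $t,e$ satisfy
$$|\Phi(t+e)-\Phi(t)|\le\sqrt{2\Phi(t)}\,\|e\|+\|e\|^2/2 .$$
At $v^\circ$, each value of $\Phi$ in (A.8) is at most $I$. Passing to $v$ moves its argument by at most $\lambda_2\delta\sqrt I/50$, and so changes it by at most $7\delta I/50$. Each inequality has two such terms, with coefficients at most $1$. As $14/50<1/3$, (A.8) follows.

Now let $\tau=(2-\sqrt3)\Phi(v)$ and define
$$F(x)=1+e^I\,\mathbf 1\{\langle v,x\rangle<-\tau\}+e^{\langle\theta,x\rangle}\,\mathbf 1\{\langle v,x\rangle\le\tau\}+e^{I-\langle\theta,x\rangle}.$$
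For $q=1$ we have $Ee^{\langle t,X_j\rangle}=e^{\Phi(\theta+t)-I}$. The last term of $F(X_j)$ therefore has mean $1$. By Chernoff bounds with parameters $\lambda_1$ and $\lambda_2$, the means of the second and third terms are at most
$$e^{\Phi(\theta-\lambda_1v)-k_1\Phi(v)}\qquad\text{and}\qquad e^{\Phi(2\theta-\lambda_2v)+k_2\Phi(v)-I}.$$
Both are at most $1$ by (A.8). Thus $EF(X_j)\le4$.

Let $S$ be the final sum of $\hat y_jZ_j$ over the ambiguous items. Each greedy step increases $\|S\|^2$ by at most $M$, so $\|S\|\le\sqrt{MN}$. The vector $\hat y_jZ_j$ equals $X_j$ if item $j$ is labeled correctly, and $-X_j$ otherwise. Consequently $\exp\{INR+\langle\theta,S\rangle\}$ is a product over the items of the following factors.

| | correct | wrong |
|---|---|---|
| unambiguous | $1$ | $e^I$ |
| ambiguous | $e^{\langle\theta,X_j\rangle}$ | $e^{I-\langle\theta,X_j\rangle}$ |

In each case the factor is at most $F(X_j)$. Hence, for every realization,
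$$e^{INR}\le e^{\|\theta\|\sqrt{MN}}\prod_jF(X_j).$$
The columns are independent, so Markov's inequality gives (4.1). ∎

### A.5. Proof of Theorem 4.3

We may assume $I>0$. Let $\epsilon_1=c\,\eta^{1/\sqrt3}/L^2$ with $c=10^{-7}$, and let $\zeta=\eta^{1/\sqrt3}/2$. Note that $L>\ln2$ and $\delta<0.073$.

**The target weights.** Put $v_i^\circ=\Gamma(\mu_i)$. Since $0\le\theta_i\le L/2$, we have $\theta_i=x_iv_i^\circ$ with $x_i\in[1+\delta,\sqrt3-\delta]$, as Lemma A.2 requires.

On the interval where $\Gamma$ is not constant,
$$1-x^2\ge e^{-2\operatorname{artanh}x}\ge\exp\Big\{-L\,\frac{1+\delta}{\sqrt3-\delta}\Big\}\ge e^{-L/\sqrt3-L\delta}\ge\zeta .$$
Thus $\Gamma$ is $\zeta^{-1}$-Lipschitz, and $\alpha\mapsto\Gamma(\sin\alpha)$ is $\zeta^{-1/2}$-Lipschitz on $[-\pi/2,\pi/2]$.

For $t\ge0$ we have $\frac12\tanh^2t\le\ln\cosh t\le t\tanh t\le(1+t)\tanh^2t$. Therefore
$$\|\mu\|^2/2\le I\le2L\|\mu\|^2.\tag{A.9}$$

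**A good event.** Let $W=Z-\mu y^\top$, $\tilde\mu=Zy/N$ and $\tilde w_i=(1+\tilde\mu_i)/2$. Let $\mathcal G$ be the event that
$$\|W\|^2\le8\epsilon_1NI\qquad\text{and}\qquad\sum_iD(\tilde w_i\|w_i)\le\epsilon_1I .$$
The vector $\tilde w$ takes at most $(N+1)^M$ values, each with probability at most $\exp\{-N\sum_iD(\tilde w_i\|w_i)\}$. Together with (A.2), this gives
$$P(\mathcal G^c)\le\big(9^{M+N}+(N+1)^M\big)e^{-\epsilon_1NI}.\tag{A.10}$$
We show that $\hat v$ is close to $v^\circ$ on $\mathcal G$.

**Sampling error.** Put $\alpha_i=\arcsin\mu_i$ and $\tilde\alpha_i=\arcsin\tilde\mu_i$. Divergence is at least $-2$ times the logarithm of the affinity, so
$$D(\tilde w_i\|w_i)\ge-2\ln\cos\frac{\tilde\alpha_i-\alpha_i}2\ge\frac{(\tilde\alpha_i-\alpha_i)^2}4 .$$
With $\Gamma$ applied coordinatewise, it follows that
$$\|\Gamma(\tilde\mu)-v^\circ\|\le2\sqrt{\epsilon_1I/\zeta}.\tag{A.11}$$

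**Error from Step 1.** Let $\rho=\|W\|/(\|\mu\|\sqrt N)$ and $u_0=\mu/\|\mu\|$. By (A.9), $\rho^2\le16L\epsilon_1\le1/25$.

Let $u'$ be the right singular vector paired with $u$. Then $\|Z\|\,u=\langle y,u'\rangle\mu+Wu'$, and $\|Z\|\ge(1-\rho)\|\mu\|\sqrt N$. The component of $u$ orthogonal to $u_0$ therefore has norm at most $\rho/(1-\rho)\le1/4$. So $u$ is within distance $2/5$ of $u_0$ or of $-u_0$. In the second case its positive part would have norm at most $2/5$, because $u_0$ is nonnegative. This contradicts the orientation of $u$. Hence $\langle u,\mu\rangle\ge\|\mu\|/2$.

Let $A=\{j:\tilde y_j\ne y_j\}$. Every $j\in A$ has $|\langle u,W_j\rangle|\ge\|\mu\|/2$, so $|A|\le4\rho^2N$. Consequently
$$\|\hat\mu-\tilde\mu\|=\frac2N\Big\|\sum_{j\in A}y_jZ_j\Big\|\le\frac2N\Big(|A|\,\|\mu\|+\sqrt{|A|}\,\|W\|\Big)\le12\rho^2\|\mu\|\le272L\epsilon_1\sqrt I .$$
Combining this with (A.11) and $\epsilon_1/\zeta=2c/L^2$ gives
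$$\|\hat v-v^\circ\|\le\big(2\sqrt{2c}+544c\big)\frac{\sqrt I}L\le\frac{\sqrt I}{1000L}=\frac{\delta\sqrt I}{50}.$$

**Reuse of the data.** The vector $\hat v$ lies in a fixed set of at most $(N+1)^M$ vectors. Apply Lemma A.2 to each member of that set within distance $\delta\sqrt I/50$ of $v^\circ$, and take a union bound. With (A.10) and $\|\theta\|\le L\sqrt M/2$, we obtain for $\epsilon\le\epsilon_1$
$$P(R\ge\epsilon)\le\Big(9^{M+N}+(N+1)^M+(N+1)^M4^Ne^{LM\sqrt N/2}\Big)e^{-\epsilon NI}.$$
Since $\ln(N+1)\le\sqrt N$ and $L>\ln2$, the theorem follows. ∎

### A.6. Proof of Theorem 4.4 and Corollary 4.5

**Lemma A.3.** *Let $q=1$, $0\le a<b$ and $e^{-2a}\le\epsilon_0\le1$. Suppose that a sequence of rules matches the oracle up to $\epsilon_0$ on the crowds with all $\theta_i\in\{a,b\}$. Then*
$$b\le\sqrt3\,a+4\sqrt a+13 .$$
*If the rules always give equal labels to equal columns, then $b\le a+4$.*

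*Proof.* Fix $\rho\in(0,1)$ and put $\bar\rho=1-\rho$ and $k=\lfloor\epsilon_0N\rfloor$. Group 1 consists of $\lfloor\rho M\rfloor$ workers and group 2 of the rest. Let $Z^*$ be the matrix whose entries are all $+1$, except that group 2 votes $-1$ on the first $k$ items.

Let $f$ be a most probable output of the rule on $Z^*$. It has conditional probability at least $2^{-N}$. Let $\lambda$ be the fraction of the first $k$ items with $f_j=-1$. We pass to a subsequence along which $\lambda$ converges, and use the same letter for the limit.

Consider a crowd in the class and a labeling $y$ with $d(f,y)\ge\ell k$, where $0\le\ell\le1$. Matching the oracle requires
$$2^{-N}P_{w,y}(Z^*)\le e^{-\ell kI+o(MN)}.$$
If row $i$ of $Z^*$ disagrees with $y$ in $n_i$ places, then
$$-\ln P_{w,y}(Z^*)=N\sum_i\ln(1+e^{-2\theta_i})+2\sum_i\theta_in_i\le\epsilon_0MN+2\sum_i\theta_in_i .$$
Also $I\ge\sum_i\theta_i-M$. Dividing by $Mk$, we find
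$$\frac\ell M\sum_i\theta_i\le2+\frac2{Mk}\sum_i\theta_in_i+o(1).\tag{A.12}$$
We apply this to two explanations of $Z^*$.

*First explanation.* Group 1 has $\theta_i=b$, group 2 has $\theta_i=a$, and every true label is $+1$. Then $n_i=0$ in group 1 and $n_i=k$ in group 2. Taking $\ell=\lambda$ in (A.12) gives
$$\lambda(\rho b+\bar\rho a)\le2+2\bar\rho a.\tag{A.13}$$

*Second explanation.* Group 1 has $\theta_i=a$ and group 2 has $\theta_i=b$. The true labels are $-f_j$ on the first $k$ items and $+1$ elsewhere. Then $n_i=(1-\lambda)k$ in group 1 and $n_i=\lambda k$ in group 2. Taking $\ell=1$ and rearranging gives
$$(1-2\lambda)(\bar\rho b-\rho a)\le2.\tag{A.14}$$

Choose $\rho=\sqrt3\,\bar\rho$, so that $1/\bar\rho<3$. Write $b=\sqrt3\,a+\Delta$, where we may assume $\Delta>0$. Dividing (A.13) and (A.14) by $\bar\rho$ yields
$$(1-2\lambda)(4a+\sqrt3\,\Delta)\ge\sqrt3\,\Delta-12,\qquad(1-2\lambda)\Delta\le6 .$$
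Thus $\Delta(\sqrt3\,\Delta-12)\le6(4a+\sqrt3\,\Delta)$. This implies $\Delta^2\le13\Delta+14a$, and hence $\Delta\le13+4\sqrt a$.

If equal columns receive equal labels, then $\lambda\in\{0,1\}$. Choose $\rho=1/2$ instead. When $\lambda=1$, (A.13) gives $b\le a+4$. When $\lambda=0$, (A.14) gives the same. ∎

To prove parts (1) and (2) of Theorem 4.4, take
$$a=\tfrac12\ln\frac1{\epsilon_0},\qquad b=\tfrac12\ln\frac{1-\eta}\eta\in\Big[\frac{L-\ln2}2,\ \frac L2\Big].$$
If $a\ge b$, then $\epsilon_0\le2\eta$ and both claims hold. Otherwise Lemma A.3 applies, with $a\le L/2$. Its first conclusion gives $2a\ge L/\sqrt3-C\sqrt L$, which is (1). Its second gives $\epsilon_0\le e^{8-2b}\le2e^8\eta$, which is (2).

For (3), take $b=xa$ with $a$ so large that $e^{-2a}\le\epsilon_0$ and $(x-\sqrt3)a>4\sqrt a+13$. Lemma A.3 then rules out matching the oracle.

Finally, Theorems 4.3 and 4.4(1) give
$$c\,\eta^{1/\sqrt3}L^{-2}\le\epsilon^*(\eta)\le\eta^{1/\sqrt3}e^{C\sqrt L},$$
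which proves Corollary 4.5. ∎
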